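\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\boldsymbol{\omega}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{\large\bf A Short Proof of the Convergence Rate\\
for Functional-Input Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}\small
\noindent{\it Abstract:}
Gaussian processes (GPs) indexed by functions are used to emulate simulators such as those of inverse scattering. For a Mat\'ern kernel of the $L_2$ distance, Sung, Wang, Cakoni, Harris and Hung obtained a logarithmic rate for the mean squared prediction error over a Sobolev ball of inputs. Their proof relies on local polynomial reproduction, eigenvalue asymptotics and a metric entropy theorem. We give a one-page proof that uses none of these results. It compares kriging with the output at a single nearby input, and counts the inputs by Taylor's formula and a comparison of volumes. The proof removes an iterated logarithm from the bound and almost doubles its exponent. A separate argument determines the best possible rate up to constants.

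\medskip
\noindent{\it Key words and phrases:} Computer experiments, convergence rate, functional input, kriging, Mat\'ern kernel.
\end{quotation}

\section{Introduction}

In many computer experiments the input to the simulator is a function. In inverse scattering, for example, it describes the material of a scatterer, and every run requires the solution of a partial differential equation. A Gaussian process (GP) fitted to $n$ runs gives an inexpensive surrogate, and a basic question is how fast its mean squared prediction error (MSPE) can decrease with $n$.

This question is studied by \citet{sung}, who define a linear and a nonlinear kernel directly on a space of functions. For the linear kernel, their Theorem 1 expresses the MSPE as a squared Hilbert space distance, by a direct computation. Their main technical result is Theorem 2, on the nonlinear kernel. Suppose that this kernel has Mat\'ern smoothness $\nu$, and that the inputs are functions of $d$ variables in the unit ball of a Mat\'ern reproducing kernel Hilbert space (RKHS) with smoothness $\nu_1$. The theorem asserts that, for all large $n$, some design of size $n$ has MSPE at most
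\begin{equation}\label{eq:old}
C(\log n)^{-\frac{(\nu_1+d/2)\tau}{d}}\log\log n,\qquad \tau=\min(\nu,1),
\end{equation}
throughout the ball. The proof truncates the Mercer expansion of the inputs, checks a cone condition in a space of growing dimension, and applies local polynomial reproduction and a power function estimate from \citet{wendland}. It also calls on eigenvalue asymptotics, a series expansion of the Bessel function, and the covering numbers of a Sobolev ball.

The purpose of this paper is to prove \eqref{eq:old} without this machinery. Two observations are enough. First, kriging is at least as accurate as copying the output of the nearest design input, and this crude predictor already beats \eqref{eq:old}. Second, it does so by a wide margin, so that sharp covering numbers are unnecessary. A rough count will do, and it can be proved from scratch in a few lines.

The individual devices are well known. \citet{williams} bound the kriging variance by using only the nearest observation; see also \citet{lederer}. The closest general statement we know of is in the proof of Theorem 1 of \citet{takhanov}, where the same comparison bounds the Kolmogorov widths of a kernel by covering radii. Counting separated functions through finite-dimensional approximation is classical \citep{kolmogorov,lorentz}, and the sharp count for Sobolev balls, which we do not use, goes back to \citet{birman}. Our contribution is to show that these elementary devices give \eqref{eq:old} in a stronger form. \citet{sung} also remark that their rate might be improved. As a complement we find the exact rate, which to our knowledge is new.

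Section 2 sets up the model and states the two textbook facts on which the short proof rests. The results are given in Section 3, and Section 4 closes with some remarks. The short proof is Section S1 of the Supplementary Materials, which follow the references. Section S2 proves the exact rate and plays no part in the proof of \eqref{eq:old}.

\section{Functional-Input Gaussian Process}

Let $\Omega\subset\R^d$ be compact with nonempty interior. Convexity is not required. We write $\|\cdot\|$ for the norm of $L_2(\Omega)$ and $|\cdot|$ for the Euclidean norm. Let $f$ be a centered GP indexed by $C(\Omega)$, with the nonlinear kernel
\[
K(g,g')=\psi(\gamma\|g-g'\|),\qquad
\psi(r)=\frac{(2\sqrt{\nu}r)^\nu B_\nu(2\sqrt{\nu}r)}{\Gamma(\nu)2^{\nu-1}},
\]
where $\gamma,\nu>0$ and $B_\nu$ is the modified Bessel function of the second kind. Here $\psi(0)=1$; a general variance $\sigma^2$ only multiplies the MSPE by $\sigma^2$. Given a design $g_1,\ldots,g_n$, the kriging predictor is $\hat f(g)=\E[f(g)\mid f(g_1),\ldots,f(g_n)]$, and so
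\begin{equation}\label{eq:blp}
\E\big(f(g)-\hat f(g)\big)^2=\min_{\mathbf{u}\in\R^n}\E\Big(f(g)-\sum_{j=1}^n u_jf(g_j)\Big)^2.
\end{equation}

Let $\Phi$ be a Mat\'ern kernel on $\R^d$ with smoothness $\nu_1>0$ and arbitrary variance and lengthscales, and let $\mathcal N_\Phi(\Omega)$ be its RKHS on $\Omega$. Put
\[
\B=\{g\in\mathcal N_\Phi(\Omega):\|g\|_{\mathcal N_\Phi(\Omega)}\le1\},\qquad s=\nu_1+d/2,\qquad \tau=\min(\nu,1).
\]
Constants may depend on $\Omega$, $\Phi$, $\nu$ and $\gamma$, and $C$ need not have the same value at each occurrence. The symbol $\asymp$ means that the ratio of the two sides lies between two positive constants.

The first fact we need is the form of the Mat\'ern spectral density \citep[Chapter 2]{stein}. In dimensions $d$ and $1$, it gives
\begin{align}
\Phi(\x,\x')&=\int_{\R^d}e^{i\w^T(\x-\x')}p(\w)\dd\w, & p(\w)&\asymp(1+|\w|^2)^{-s},\label{eq:p}\\
\psi(r)&=\int_{\R}\cos(r\omega)q(\omega)\dd\omega, & q(\omega)&\asymp(1+\omega^2)^{-\nu-1/2}.\label{eq:q}
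\end{align}
The second is the Fourier description of the RKHS \citep[Theorems 10.12, 10.46 and 10.47]{wendland}. A real function $g$ on $\Omega$ belongs to $\B$ if and only if there is a complex function $v$ with
\begin{equation}\label{eq:v}
g(\x)=\int_{\R^d}e^{i\w^T\x}v(\w)\dd\w\quad(\x\in\Omega),\qquad
\int_{\R^d}\frac{|v(\w)|^2}{p(\w)}\dd\w\le1.
\end{equation}

\section{Convergence Rates for the Nonlinear Kernel}

Section 3.1 states the result of the short proof, and Section 3.2 gives the exact rate.

\subsection{Prediction from one nearby input}

The following theorem contains Theorem 2 of \citet{sung}.

\begin{theorem}\label{thm:main}
Fix $0<\kappa<2$. There are constants $C$ and $N_0$, which also depend on $\kappa$, such that for every $n>N_0$ some design $g_1,\ldots,g_n\in\B$ satisfies
\[
\sup_{g\in\B}\E\big(f(g)-\hat f(g)\big)^2\le C(\log n)^{-\kappa\frac{(\nu_1+d/2)\tau}{d}}.
\]
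\end{theorem}

The case $\kappa=1$ implies \eqref{eq:old}, because $\log\log n\ge1$ for $n\ge16$. The design is a largest family of inputs with a prescribed separation in $L_2(\Omega)$. If only some members of $\B$ are admissible inputs, the same proof applies with $\B$ replaced by the set of those members.

The proof needs the increments of $\psi$ only at the origin. By contrast, the truncation step in Section S7 of the arXiv version of \citet{sung} uses $|\psi(r)-\psi(r')|\le C|r-r'|^{2\tau}$ for all $r,r'$ in an interval. For $\nu>1/2$ that inequality would force $\psi$ to be constant there. Theorem \ref{thm:main} confirms that their conclusion holds for all $\nu>0$.

\subsection{The exact rate}

A predictor that combines many outputs does better than one that copies a single output. The next theorem shows by how much.

\begin{theorem}\label{thm:sharp}
For all sufficiently large $n$,
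\[
\inf_{g_1,\ldots,g_n\in C(\Omega)}\ \sup_{g\in\B}\E\big(f(g)-\hat f(g)\big)^2\asymp(\log n)^{-\frac{2\nu(\nu_1+d)}{d}},
\]
and this order is attained by designs contained in $\B$.
\end{theorem}

A logarithmic rate is therefore unavoidable, but its exponent keeps growing beyond $\nu=1$. For $d=2$ and $\nu=\nu_1=5/2$, the exponent in \eqref{eq:old} is $7/4$, Theorem \ref{thm:main} gives every exponent below $7/2$, and the exact exponent is $45/4$.

The proof writes $K$ as a mixture of Gaussian kernels, as in \citet{schoenberg}, and expands these in monomials, as in \citet{steinwart}. A design is then obtained by the determinant argument for greedy selection of \citet{devore}, which was applied to kernel interpolation by \citet{santin}. The lower bound uses the eigenvalue method of \citet{ismagilov} on the hypercube of bump functions familiar from minimax theory.

\section{Concluding Remarks}

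The known convergence rate for the nonlinear kernel follows from the behavior of $\psi$ at the origin and a rough count of separated inputs. No scattered data approximation theory is needed.

Theorem \ref{thm:sharp} shows that a polynomial rate would require a different kernel or a smaller class of inputs. Its upper bound is attained by repeatedly adding an input of nearly maximal predictive variance. We do not know whether the separated designs of Theorem \ref{thm:main} also attain the exact rate.

\newpage
\begin{center}{\Large\bf Supplementary Materials}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Theorem \ref{thm:main}}

Let $\Pi_m\subset L_2(\Omega)$ be the space of real polynomials of total degree less than $m$, so that $\dim\Pi_m\le m^d$. Let $P_m$ be the orthogonal projection onto $\Pi_m$. We begin with an estimate of Jackson type.

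\begin{lemma}\label{lem:poly}
There is a constant $A>0$ such that $\|g\|\le A$ and $\|g-P_mg\|\le Am^{-s}$ for all $g\in\B$ and all integers $m\ge1$.
\end{lemma}

\begin{proof}
Write $g$ as in \eqref{eq:v}. The Cauchy--Schwarz inequality gives $\int|v|\le(\int p)^{1/2}<\infty$, which bounds $\|g\|$. Let $\rho=e^2\max_{\x\in\Omega}|\x|$. For $\x\in\Omega$ and $|\w|\le m/\rho$, Taylor's formula and $m!\ge(m/e)^m$ give
\[
\Big|e^{i\w^T\x}-\sum_{k<m}\frac{(i\w^T\x)^k}{k!}\Big|\le\frac{(m/e^2)^m}{m!}\le e^{-m}.
\]
Hence the contribution of $|\w|\le m/\rho$ to $g$ is within $e^{-m}\int|v|$ of a polynomial of degree less than $m$, uniformly on $\Omega$. Apply Plancherel's theorem to the remaining contribution and take real parts. This yields
\begin{equation}\label{eq:tail}
\|g-P_mg\|^2\le Ce^{-2m}+C\int_{|\w|>m/\rho}|v(\w)|^2\dd\w.
\end{equation}
By \eqref{eq:v} and \eqref{eq:p}, the last integral is at most $\sup_{|\w|>m/\rho}p(\w)\le Cm^{-2s}$.
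\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\theta=\sqrt{\kappa/2}<1$, $m=\lceil(\log n)^{\theta/d}\rceil$ and $\delta=Am^{-s}$.

Suppose that $g_1,\ldots,g_N\in\B$ are pairwise more than $4\delta$ apart in $L_2(\Omega)$. By Lemma \ref{lem:poly}, the projections $P_mg_j$ are more than $2\delta$ apart and have norm at most $A$. The balls of radius $\delta$ around them in $\Pi_m$ are thus disjoint and lie in a ball of radius $2A$. Comparing volumes,
\[
N\le(2A/\delta)^{\dim\Pi_m}\le(2m^s)^{m^d}.
\]
Since $\theta<1$, we have $m^d\log(2m^s)=o(\log n)$, so $N\le n$ once $n$ exceeds some $N_0$. Take such a family with $N$ as large as possible, and add any $n-N$ further members of $\B$ to form the design. By maximality, each $g\in\B$ has a design input $g_j$ with $\|g-g_j\|\le4\delta$.

Let $r=\gamma\|g-g_j\|$ and $\beta=2\theta\tau$. Because $0<\beta<2$, we have $1-\cos u\le2|u|^\beta$ for all real $u$. By \eqref{eq:blp} and \eqref{eq:q},
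\begin{align*}
\E\big(f(g)-\hat f(g)\big)^2&\le\E\big(f(g)-f(g_j)\big)^2=2\big(\psi(0)-\psi(r)\big)\\
&=2\int_\R\big(1-\cos(r\omega)\big)q(\omega)\dd\omega\le4r^\beta\int_\R|\omega|^\beta q(\omega)\dd\omega.
\end{align*}
The last integral is finite because $\beta<2\nu$. Finally,
\[
r^\beta\le(4\gamma\delta)^\beta\le C(\log n)^{-2\theta^2\tau s/d}=C(\log n)^{-\kappa\tau s/d}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}

Put $a=s/d>1/2$, so that the exponent in the theorem is $\nu(2a+1)$. The monomials are linearly independent in $L_2(\Omega)$ and span a dense subspace. Orthonormalizing them in order of total degree gives a basis $\phi_1,\phi_2,\ldots$, and we write $b_j$ for the coefficients of an input $g$ in this basis.

\begin{lemma}\label{lem:ell}
There is a constant $L$ such that $\sum_jj^{2a}b_j^2\le L$ for all $g\in\B$.
\end{lemma}

\begin{proof}
If $\phi_j$ has degree $k_j$, then $j\le(k_j+1)^d$, and so $j^{2a}\le C(1+\sum_{m=1}^{k_j}m^{2s-1})$. Also $\|g-P_mg\|^2=\sum_{j:k_j\ge m}b_j^2$. By \eqref{eq:tail},
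\[
\sum_jj^{2a}b_j^2\le C\|g\|^2+C\sum_{m\ge1}m^{2s-1}\|g-P_mg\|^2
\le C+C\int|v(\w)|^2\sum_{1\le m<\rho|\w|}m^{2s-1}\dd\w.
\]
The inner sum is at most $(\rho|\w|)^{2s}\le C/p(\w)$, and \eqref{eq:v} completes the proof.
\end{proof}

Next we construct a feature map for $K$. Let $\mu$ be the distribution of $\nu\gamma^2/U$, where $U$ has the gamma density $u^{\nu-1}e^{-u}/\Gamma(\nu)$. The integral formula for $B_\nu$ \citep[equation 10.32.10]{nist} can be written as
\[
\psi(\gamma r)=\int_0^\infty e^{-tr^2}\mu({\rm d}t).
\]
The form of the gamma density shows that
\begin{equation}\label{eq:mu}
\mu_T:=\mu((T,\infty))=\mathbb P(U<\nu\gamma^2/T)\asymp T^{-\nu}\qquad(T\ge1).
\end{equation}
Let $\alpha$ range over the finitely supported sequences of nonnegative integers, write $|\alpha|_1=\sum_j\alpha_j$, and define
\[
F_g(t,\alpha)=e^{-t\|g\|^2}(2t)^{|\alpha|_1/2}\prod_j\frac{b_j^{\alpha_j}}{\sqrt{\alpha_j!}}.
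\]
Since $\sum_\alpha\prod_j(y_j^{\alpha_j}/\alpha_j!)=\exp(\sum_jy_j)$ whenever $\sum_j|y_j|<\infty$, we have
\begin{equation}\label{eq:gauss}
\sum_\alpha F_g(t,\alpha)F_{g'}(t,\alpha)=e^{-t\|g-g'\|^2}.
\end{equation}
Thus $K(g,g')=\langle F_g,F_{g'}\rangle_H$, where $H$ is the $L_2$ space of the product of $\mu$ and counting measure. In particular $\|F_g\|_H=1$, and \eqref{eq:blp} becomes
\begin{equation}\label{eq:dist}
\E\big(f(g)-\hat f(g)\big)^2=\dist\big(F_g,\spn\{F_{g_1},\ldots,F_{g_n}\}\big)^2.
\end{equation}

We also use the optimality of principal components \citep{eckart}. If the Gram matrix of $h_1,\ldots,h_N\in H$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_N$, then every subspace $W$ of dimension at most $r$ satisfies
\begin{equation}\label{eq:pca}
\sum_{j=1}^N\dist(h_j,W)^2\ge\sum_{j>r}\lambda_j.
\end{equation}

\begin{lemma}\label{lem:width}
There are constants $C_1,C_2>0$ such that, for each integer $m\ge1$, some subspace $W\subset H$ with $\dim W\le e^{C_1m}$ satisfies $\dist(F_g,W)^2\le C_2m^{-\nu(2a+1)}$ for all $g\in\B$.
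\end{lemma}

\begin{proof}
Set
\[
T=m^{2a+1},\qquad w(\alpha)=\prod_j\big(1+(j/m)^{2a}\big)^{\alpha_j},\qquad
\Lambda=\{\alpha:w(\alpha)\le e^{(2L+1)m}\}.
\]
Summing geometric series gives
\[
\sum_\alpha\frac1{w(\alpha)}=\prod_j\big(1+(m/j)^{2a}\big)\le\exp\Big(m\int_0^\infty\log(1+y^{-2a})\dd y\Big).
\]
The integral is finite because $2a>1$, so $\Lambda$ has at most $e^{Cm}$ elements. For $g\in\B$ and $t\le T$, Lemma \ref{lem:ell} gives
\[
\sum_\alpha w(\alpha)F_g(t,\alpha)^2=\exp\Big(2t\sum_j(j/m)^{2a}b_j^2\Big)\le e^{2Lm},
\]
and hence $\sum_{\alpha\notin\Lambda}F_g(t,\alpha)^2\le e^{-m}$.

Round $\|g\|^2$ up to the nearest multiple $u$ of $e^{-m}/T$, and put
\[
\tilde F_g(t,\alpha)=\mathbf 1\{t\le T,\ \alpha\in\Lambda\}\,e^{-t(u-\|g\|^2)}F_g(t,\alpha).
\]
For $t\le T$ the exponential factor lies in $[1-e^{-m},1]$. By \eqref{eq:mu},
\[
\|F_g-\tilde F_g\|_H^2\le\mu_T+e^{-m}+e^{-2m}\le C_2m^{-\nu(2a+1)}.
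\]
As $g$ ranges over $\B$, the number $u$ takes at most $A^2Te^m+2$ values. Let $W$ be spanned by the functions $\mathbf 1\{t\le T,\ \alpha=\alpha'\}e^{-tu}t^{|\alpha'|_1/2}$, for these $u$ and for $\alpha'\in\Lambda$. Then $W$ contains every $\tilde F_g$, and $\dim W\le e^{C_1m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
{\it Upper bound.} Apply Lemma \ref{lem:width} with $m=\lfloor(\log n)/(2C_1)\rfloor$, and write $r=\dim W\le\sqrt n$ and $\varepsilon=C_2m^{-\nu(2a+1)}$. Choose $g_1,\ldots,g_n\in\B$ in turn, so that the MSPE at $g_j$ given the earlier inputs is at least half of its supremum over $\B$. Let $S$ be the supremum of the MSPE over $\B$ for the completed design.

The Gram determinant of $F_{g_1},\ldots,F_{g_n}$ is the product of the squared distances from each vector to the span of its predecessors. By \eqref{eq:dist}, each factor is at least $S/2$. The Gram matrix has trace $n$, and its eigenvalues satisfy $\sum_{j>r}\lambda_j\le n\varepsilon$ by \eqref{eq:pca}. Using $\lambda_j\le n$ for $j\le r$ and $\lambda_j\le\varepsilon e^{\lambda_j/\varepsilon}$ for $j>r$, we obtain
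\[
(S/2)^n\le\prod_{j=1}^n\lambda_j\le n^r\varepsilon^{n-r}e^n.
\]
Therefore $S\le2e\varepsilon(n/\varepsilon)^{r/n}$. The last factor tends to $1$, and so $S\le C(\log n)^{-\nu(2a+1)}$.

{\it Lower bound.} After a translation, $\Omega$ contains a cube $[0,\ell]^d$. Fix a nonzero smooth real function $\chi$ with support in $(0,\ell)^d$. Let $m$ be the least positive integer for which $k=m^d$ satisfies $(4/3)^k\ge2n$; then $k\asymp\log n$. For $z\in\{0,1\}^k$, with entries indexed by $\mathbf j\in\{0,\ldots,m-1\}^d$, define
\[
G_z(\x)=\sum_{\mathbf j}z_{\mathbf j}\,\chi(\x-\ell\mathbf j),\qquad g_z(\x)=cm^{-s}G_z(m\x).
\]
Fourier inversion gives $g_z(\x)=\int e^{i\w^T\x}v(\w)\dd\w$, where $v(\w)=(2\pi)^{-d}cm^{-s-d}\widehat G_z(\w/m)$. By \eqref{eq:p} and a change of variables,
\[
\int\frac{|v|^2}{p}\le Cc^2m^{-d}\int|\widehat G_z(\w)|^2(1+|\w|^2)^{\lceil s\rceil}\dd\w.
\]
By Plancherel's theorem, the integral on the right is a fixed linear combination of squared $L_2$ norms of derivatives of $G_z$. It is at most $Cm^d$, because the bumps have disjoint supports. By \eqref{eq:v}, a small $c>0$, independent of $m$ and $z$, therefore ensures $g_z\in\B$.

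Let $D(z,z')$ be the Hamming distance. Then
\[
\|g_z-g_{z'}\|^2=\frac{D(z,z')}{T},\qquad T:=\frac{m^{2s+d}}{c^2\int\chi^2}\asymp(\log n)^{2a+1}.
\]
Let $Q$ be multiplication by $\mathbf 1\{t>T\}$, which is a contraction of $H$. By \eqref{eq:gauss},
\[
0\le\langle QF_{g_z},QF_{g_{z'}}\rangle_H=\int_{(T,\infty)}e^{-tD(z,z')/T}\mu({\rm d}t)\le\mu_Te^{-D(z,z')}.
\]
This Gram matrix has trace $2^k\mu_T$. Its row sums, and hence its eigenvalues, are at most $(1+e^{-1})^k\mu_T\le(3/2)^k\mu_T$. Given any design $g_1,\ldots,g_n$, let $W'=\spn\{QF_{g_1},\ldots,QF_{g_n}\}$. By \eqref{eq:dist} and \eqref{eq:pca},
\[
\sup_{g\in\B}\E\big(f(g)-\hat f(g)\big)^2\ge2^{-k}\sum_z\dist(QF_{g_z},W')^2
\ge\mu_T\big(1-n(3/4)^k\big)\ge\frac{\mu_T}2.
\]
By \eqref{eq:mu}, $\mu_T\asymp(\log n)^{-\nu(2a+1)}$ for large $n$, as required.
\end{proof}

\end{document}
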